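# Polynomial-Time Unsupervised Learning of FSTs from Conditional Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic finite-state transducer (FST) generates an input and an output sequence along a hidden alignment. Bailly, Carreras and Quattoni [2] reduced learning from unaligned pairs to rank minimization and asked for a polynomial method. From independent samples alone, learning the distribution is at least as hard as learning noisy parities. We show that every probabilistic FST can be learned in total variation, in polynomial time, by sampling continuations of chosen prefixes of the string "input followed by output". No alignment is observed, and nothing is assumed about ambiguity, delay or singular values. The corresponding theorem for HMMs, due to Liu and Moitra [14], rests on low Hankel rank, whereas unaligned FST distributions can have exponential rank. We use instead a conservation law on the alignment grid. The learned model is a collection of Hankel blocks, from which probabilities are computed by linear programming.

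## 1 Introduction

We study the problem of learning a distribution over pairs of sequences generated by a probabilistic FST. This class contains pair HMMs and insertion-deletion channels with memory. A run has two hidden components. One is its sequence of states. The other is its *alignment*, the order in which it writes the letters of the two sequences. The probability of a pair is a sum over exponentially many alignments, and the usual training method is EM [6].

When alignments are observed, spectral methods for HMMs [10] extend to FSTs [3]. For hidden alignments, Bailly, Carreras and Quattoni [2] search for a low-rank Hankel matrix whose entries add up to the observed probabilities. They prove identifiability results for this non-convex problem, propose a convex relaxation without a guarantee, and leave open the existence of a polynomial method. Query algorithms have been given for restricted models: deterministic two-tape automata [18], unary outputs [15], subsequential transducers [1], and transducers that reveal the origin of each output letter [4].

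For arbitrary models, independent samples are not expected to suffice, since HMMs already encode noisy parities [13, 16]. Kakade et al. [12] therefore let the learner choose a prefix and sample its continuation. Liu and Moitra [14] proved that in this setting every distribution of low Hankel rank, and hence every HMM, is learnable in polynomial time. Golowich, Liu and Shetty [7] treat distributions whose matrices of logits have low rank. The theorem of [14] does not cover transducers. Summing over alignments can make the Hankel rank exponential, for every fixed interleaving of the two sequences and even after approximation (Example 1).

Our main contribution is that **every probabilistic FST is learnable in polynomial time in the same query model** (Theorem 1). To our knowledge, no earlier polynomial-time algorithm learns unrestricted probabilistic FSTs from sampled data. This answers the distribution-learning form of the question in [2], with queries. The learner returns a distribution that can be evaluated and sampled. It does not recover the parameters of the target.

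The starting point is that the alignments of a pair define a flow through a grid, and the flow on each edge has low rank. This flow is hidden and need not be identifiable. But the grid is planar, so any assignment of values to its faces defines a conserved flow. We show that observable statistics contain such an assignment whose flow is within about $K^{-2}$ of rank $K$, for an adjustable $K$. That flow certifies the value of a linear program. The certificate loses a factor of about $K^{3/2}$, so a polynomially large $K$ suffices.

Section 2 introduces transducers, queries and Hankel matrices. Section 3 constructs the observable flow. Section 4 gives the algorithm and its guarantees, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Finite-State Transducers

**Definition 1.** *A probabilistic FST has a finite set of states, an initial distribution, and for each state a distribution over moves. A move either stops, or emits a bi-symbol $(x,y)\neq(*,*)$ and goes to a state. Here $x$ is an input letter or the empty symbol $*$, and $y$ is an output letter or $*$. The FST must stop almost surely.*

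Let $\Sigma$ contain both alphabets and an end marker $\#$, and let $\sigma=|\Sigma|\ge2$. We use the following normal form.

**Definition 2.** *A* source *is a finite Markov chain in which each transition writes one letter of $\Sigma$ on one of two tapes $S,T$. From every state, both tapes must almost surely receive infinitely many letters. We write $P(u,v)$ for the probability that $S$ begins with $u$ and $T$ begins with $v$, and $R_q(u,v)$ for the same probability when the chain starts in state $q$.*

An FST with $d$ states gives a source with at most $d(\sigma+1)+2$ states. Discard unreachable states, split each two-letter move in two, and replace stopping by a loop that writes $\#$ on the tapes in turn. From now on the target is a source with at most $d$ states.

We fix a length $n$ and put $r=d(n+1)$. We write $S_{i:k}=S_i\cdots S_k$, and we split a word as $x=x_{\le a}x_{>a}$ with $|x_{\le a}|=a$. The norm $\|\cdot\|$ is the $\ell_1$ norm.

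### 2.2 Querying an FST

Let $p$ be the law of the word $S_{1:n}T_{1:n}\in\Sigma^{2n}$. This word determines the generated pair whenever both sequences are shorter than $n$.

**Definition 3.** *A* conditional query *submits a word of length less than $2n$ and receives the next letter, drawn from $p$ conditioned on that prefix. If the prefix has probability zero, the answer is arbitrary.*

**Definition 4.** *A $\gamma$-surrogate is a distribution $\tilde p$ on $\Sigma^{2n}$ with $\|\tilde p-p\|\le\gamma$, given by an oracle for its prefix probabilities.*

As in [14], queries will only be used to build a surrogate. A query cannot condition on part of the output while leaving the input unfinished. Such marginals can nevertheless be estimated.

**Proposition 1.** *Let $\mu$ be the law of $(S_{1:i},T_{j+1:k})$ or of $S_{j+1:k}$, where $0\le i\le n$ and $0\le j\le k\le n$. Let $0<\eta<1$. Given a $\gamma$-surrogate with $\gamma=1/\mathrm{poly}(dn\sigma/\eta)$, a randomized procedure computes from $\omega$ a number $\hat\mu(\omega)\ge0$ in time $\mathrm{poly}(dn\sigma/\eta)$, and*
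$$\sum_\omega\mathbb E\,|\hat\mu(\omega)-\mu(\omega)|\le\eta .$$

*Proof.* See Section 6.1. □

By storing each answer when it is first computed, we regard $\hat\mu$ as one random function.

### 2.3 Hankel Matrices

Fix $(I,J)\ne(0,0)$ with $0\le I,J\le n$. The *grid* has vertices $w=(i,j)$ with $0\le i\le I$ and $0\le j\le J$, ordered coordinatewise. Its edges increase one coordinate by one.

Let $\mathcal U_w=\Sigma^i\times\Sigma^j$. The function $P$ is a distribution on each $\mathcal U_w$. Pairs are concatenated tape by tape. A pair $z\in\mathcal U_{(I,J)}$ splits as $z=z_{\le w}z_{>w}$ with $z_{\le w}\in\mathcal U_w$. The notation $z\sim P$ refers to $\mathcal U_{(I,J)}$.

**Definition 5.** *The* Hankel matrix at $w$ *has one column for each suffix pair $\omega\in\mathcal U_{(I,J)-w}$, namely*
$$H_w(\omega)=\big(P(\alpha\omega)\big)_{\alpha\in\mathcal U_w}.$$
*For an estimate $\hat P$ of $P$, the columns $\hat H_w(\omega)$ are defined likewise.*

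**Example 1.** Draw $x$ uniformly from $\{0,1\}^m$. With equal probabilities, generate $(x\,c^m,\;c^m x)$ or $(c^m x,\;x\,c^m)$, where $c$ is a third letter. An FST does this with $O(m)$ states.

Take $I=J=2m$. Every interleaving of the tapes passes through a vertex with $i+j=2m$. If $i\ge m$, the pairs of the first kind give a $2^m\times2^m$ submatrix of $H_w$ equal to $2^{-m-1}$ times the identity. If $j\ge m$, the pairs of the second kind do. The entrywise $\ell_1$ norm dominates the nuclear norm, so every matrix of rank $R$ is at distance at least $(1-R2^{-m})/2$ from $H_w$.

## 3 Inducing Flows from Unaligned Statistics

### 3.1 Potentials and Flows

Fix $z\in\mathcal U_{(I,J)}$. For $w\le w'$ and a function $G$ on $\mathcal U_{w'}$, its *restriction* $G|_w$ is the function on $\mathcal U_w$ that appends the letters of $z$ between $w$ and $w'$ and then applies $G$. Restriction is linear and transitive, and it does not increase the norm.

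**Definition 6.** *Let $Q$ be a function on $\mathcal U_{(I,J)}$. A* potential with boundary $Q$ *assigns a function $G_f$ on $\mathcal U_f$ to each* inner face *$f=(i,j)$, where $1\le i\le I$ and $1\le j\le J$. On the outer faces we set*
$$G_{0,j}=G_{i,J+1}=Q,\qquad G_{i,0}=G_{I+1,j}=0,$$
*leaving the indices $(0,0)$ and $(I+1,J+1)$ unused. The* flow *on an edge $e$ entering $w=(i,j)$ is*
$$\Phi_e=\begin{cases}G_{i,j+1}|_w-G_{i,j}|_w&\text{if $e$ comes from }(i-1,j),\\ G_{i,j}|_w-G_{i+1,j}|_w&\text{if $e$ comes from }(i,j-1).\end{cases}$$

The *true potential* has boundary $P$. Its value $g_f(\alpha)$ at $f=(i,j)$ is the probability that the tapes begin with $\alpha z_{>f}$ and that $S_i$ is written before $T_j$.

**Proposition 2.** *(a) The flow of the true potential on an edge $e$ lies in a space of dimension at most $d$ that does not depend on $z$.*

*(b) For any potential with boundary $Q$, and any vectors $\zeta_w\in\mathbb R^{\mathcal U_w}$ with $\zeta_{(0,0)}=1$,*
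$$\sum_{e:\,w'\to w}\Big(\langle\zeta_w,\Phi_e\rangle-\langle\zeta_{w'},\Phi_e|_{w'}\rangle\Big)=\langle\zeta_{(I,J)},Q\rangle-Q(z).\tag{1}$$

*Proof.* (a) The order in which the letters of $S_{1:I}$ and $T_{1:J}$ are written defines a path in the grid. The true flow at $\alpha$ is the probability that the tapes begin with $\alpha z_{>w}$ and that this path uses $e$. By the Markov property it equals $\sum_qF_{e,q}(\alpha)R_q(z_{>w})$. Here $F_{e,q}(\alpha)$ is the probability of producing $\alpha$ and entering $w$ through $e$ in state $q$.

(b) The flows entering $w\neq(0,0)$ sum to $G_{i,j+1}|_w-G_{i+1,j}|_w$. So do the restrictions of the flows leaving $w\ne(I,J)$. This difference equals $Q(z)$ at $(0,0)$ and $Q$ at $(I,J)$. Grouping the sum by vertices gives (1). □

### 3.2 Probes

Let $0<\delta\le1/2$ be a confidence parameter and $K\ge1$ an integer. Put
$$m_1=\lceil 2r/\delta\rceil,\qquad m_2=\lceil 2rnm_1/\delta\rceil,\qquad C=K\lceil4n(n+1)m_1m_2/\delta\rceil .$$
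We write $X\lesssim Y$ if $X\le(dn\sigma/\delta)^cY$ for an absolute constant $c$. **The hidden factor never depends on $K$.** For instance, $C\lesssim K$.

The next operation is rejection sampling from a shared list, as in channel simulation [9], applied to prefixes. For a distribution on words, we use the same symbol for its prefix probabilities.

**Definition 7.** *Let $\mu,\nu$ be distributions on $\Sigma^\ell$, with $\ell\le n$. A* codebook *for $\mu$ is a list of $C$ independent draws from $\mu$. To* filter *it through $\nu$, treat each codeword $c$ independently as follows. Choose $b$ uniformly in $\{0,\dots,\ell\}$. With probability*
$$\min\{1,\ \nu(c_{\le b})/(K\mu(c_{\le b}))\},$$
*output a word drawn from $\nu$ conditioned on the prefix $c_{\le b}$.*

A random codeword yields the word $y$ with probability at most $\nu(y)/K$. So the expected number of outputs is at most $C/K\lesssim1$.

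For each inner face $f=(i,j)$, let $\mu_1$ and $\mu_2$ be the laws of $S_{i+1:I}$ and $T_{j+1:J}$. We draw a codebook for each, all independently. The codebooks are shared by all pairs.

**Definition 8.** *The* probes *of $z$ are $z$ itself and the following pairs, for each inner face $f=(i,j)$. Write $z=(ux,vy)$ with $(u,v)=z_{\le f}$.*

1. *Let $\nu$ be the law of $T_{j+1:J}$ given $S_{1:I}=ux$ and $T_{1:j}=v$. Filter the codebook of $\mu_2$ through $\nu$. Each output $y'$ gives a probe $(ux,vy')$.*
2. *For each such $y'$ and each $1\le b\le J-j$, let $\nu'$ be the law of $S_{i+1:I}$ given $S_{1:i}=u$ and $T_{j+b+1:J}=y'_{>b}$. Filter the codebook of $\mu_1$ through $\nu'$. Each output $x'$ gives a probe $(ux',vy')$.*

The second step redraws the input without looking at the first $b$ letters of $y'$. The resulting mismatched pairs measure the alignments that write those letters too early to correlate them with the input.

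Fix a positive function $\hat P$ such that
$$\|\hat P-P\|\le K^{-2}\quad\text{on every }\mathcal U_w,\tag{2}$$
and put $\pi_w(z)=P(z)/P(z_{\le w})$. The following is the main structural result.

**Proposition 3.** *There are spaces $\mathcal L_e$ of dimension at most $d+4\sigma rC$, determined by the source and the codebooks, with the following property. With probability $1-O(n^2\delta)$ over the codebooks, $z\sim P$ and its probes, there is a potential with boundary $\hat P$ such that, for every edge $e$ entering a vertex $w$:*

*(i) $\Phi_e$ is a linear combination of columns $\hat H_w(z'_{>w})$, where $z'$ ranges over the probes of $z$;*

*(ii) $\Phi_e$ is at distance $\lesssim K^{-2}\pi_w(z)$ from $\mathcal L_e$.*

*Proof.* See Section 6.2. □

The learner computes neither this potential nor the spaces $\mathcal L_e$.

## 4 FST Learning as Linear Programming

For the rectangle $(I,J)$, training has three steps. We describe them with exact sampling, which Section 6.4 simulates.

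1. Draw the codebooks and $m_3=\lceil2(d+4\sigma rC)/\delta\rceil$ independent pairs from $P$. Let $D$ be the set of all their probes, and let $D_w=\{z'_{>w}:z'\in D\}$.
2. Draw $M=\lceil2(2\sigma+1)|D|/\delta\rceil$ further independent pairs $z^1,\dots,z^M\sim P$.
3. Store $\hat P(\alpha)$ for all prefixes $\alpha$ of these pairs. Also store $\hat P(\alpha a\omega)$ whenever $\alpha a\omega\in\mathcal U_{(I,J)}$, where $\omega$ is a suffix of a pair in $D$, and $a$ is empty or is a single letter on one tape.

Now let $z$ be a new pair, and suppose that rough upper bounds $\Lambda_w$ on $P(z_{\le w})$ are available. We represent each prefix of $z$ by a signed combination of stored prefixes:
$$\zeta_{(0,0)}=1,\qquad \zeta_w=\sum_{c=1}^M\frac{\lambda_{w,c}}{\hat P(z^c_{\le w})}\,\mathbf 1_{z^c_{\le w}}\quad(w\neq(0,0)).$$
The unknowns $\lambda$ must satisfy
$$\begin{aligned}\langle\zeta_w,\hat H_w(\omega)\rangle&=\langle\zeta_{w'},\hat H_w(\omega)|_{w'}\rangle&&\text{for all edges }w'\to w\text{ and all }\omega\in D_w,\\ |\lambda_{w,c}|&\le2\Lambda_w&&\text{for all }w\ne(0,0)\text{ and all }c.\end{aligned}\tag{3}$$
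The *value* of a solution is $\langle\zeta_{(I,J)},\hat P\rangle=\sum_c\lambda_{(I,J),c}$. The pair $z$ enters the equations only through the restrictions, and all their coefficients are stored entries or quotients of them.

### 4.1 Theoretical Properties

We first show that (3) determines $P(z)$. We then remove the need for the bounds $\Lambda_w$, and finally obtain a distribution.

**Proposition 4.** *Let $K=\lceil dn\sigma/\delta\rceil^{c_0}$ for a large enough absolute constant $c_0$, and assume (2). With probability $1-O(n^2\delta)$ over training and an independent $z\sim P$, the following holds for all $\Lambda$ with*
$$P(z_{\le w})\le\Lambda_w\le(4\sigma/\delta)P(z_{\le w}).$$
*The program (3) is feasible, and every solution has value in $(1\pm\delta)P(z)$.*

*Proof.* See Section 6.3. □

**Proposition 5.** *Let $0<\eta<1$. Given a $\gamma$-surrogate with $\gamma=1/\mathrm{poly}(dn\sigma/\eta)$, one can construct in time $\mathrm{poly}(dn\sigma/\eta)$ a deterministic polynomial-time procedure* Eval*, which uses no oracle. With probability at least $1-\eta$ over the construction and a pair $z$ drawn from $P$ on $\mathcal U_{(n,n)}$,*
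$$\mathrm{Eval}(z_{\le w})\in(1\pm\eta)P(z_{\le w})\quad\text{for all }w\le(n,n).$$

*Proof.* See Section 6.4. □

**Theorem 1.** *Let $p$ be generated by any probabilistic FST, or any source, with at most $d$ states. Given $d$, $n$, $\Sigma$ and $0<\epsilon<1$, an algorithm using $\mathrm{poly}(d,n,\sigma,1/\epsilon)$ time and conditional queries returns a distribution $p_{\rm out}$ such that, with probability at least $1-\epsilon$,*
$$\|p_{\rm out}-p\|\le\epsilon .$$
*The next-letter probabilities of $p_{\rm out}$ are computable in polynomial time without queries.*

*The conclusion also holds if the queries are answered according to any distribution within distance $(\epsilon/(dn\sigma))^{c}$ of $p$, for a suitable absolute constant $c$.*

*Proof.* See Section 6.5. □

In particular, $p_{\rm out}$ can be evaluated, sampled, and used to generate an output for a given input. If the FST produces a sequence of length at least $n$ with probability at most $\epsilon$, removing the padding gives its whole distribution within $O(\epsilon)$.

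## 5 Conclusion

We have shown that conditional samples suffice to learn arbitrary probabilistic FSTs in polynomial time, with both states and alignments hidden. As in [2], the method exploits the fact that an observed probability is a sum of hidden low-rank terms. Here these terms are never recovered. An observable flow with the same total is enough to certify a linear program.

Solving convex programs at prediction time, to keep coefficients on stored prefixes bounded, is an idea from [14] and [7]. The new ingredients are the use of planar flows as certificates, the probes, and the estimate in Proposition 3.

The polynomial has high degree, and we have not optimized it. The proof uses nonnegative transition weights and exactly two tapes. We leave open signed weights, more tapes, and whether the hypothesis can itself be a small weighted transducer.

## References

[1] H. I. Akram, C. de la Higuera, and C. Eckert. Actively learning probabilistic subsequential transducers. *ICGI*, 2012.

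[2] R. Bailly, X. Carreras, and A. Quattoni. Unsupervised spectral learning of FSTs. *NIPS*, 2013.

[3] B. Balle, A. Quattoni, and X. Carreras. A spectral learning algorithm for finite state transducers. *ECML–PKDD*, 2011.

[4] M. Bojańczyk. Transducers with origin information. *ICALP*, 2014.

[5] M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford. Uniform sampling for matrix approximation. *ITCS*, 2015.

[6] J. Eisner. Parameter estimation for probabilistic finite-state transducers. *ACL*, 2002.

[7] N. Golowich, A. Liu, and A. Shetty. Provably learning from modern language models via low logit rank. arXiv:2512.09892, 2025.

[8] P. Guarniero, A. M. Johansen, and A. Lee. The iterated auxiliary particle filter. *JASA*, 2017.

[9] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Trans. Information Theory*, 2010.

[10] D. Hsu, S. M. Kakade, and T. Zhang. A spectral algorithm for learning hidden Markov models. *COLT*, 2009.

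[11] M. Jerrum, A. Sinclair, and E. Vigoda. A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries. *JACM*, 2004.

[12] S. M. Kakade, A. Krishnamurthy, G. Mahajan, and C. Zhang. Learning hidden Markov models using conditional samples. *COLT*, 2023.

[13] M. Kearns, Y. Mansour, D. Ron, R. Rubinfeld, R. Schapire, and L. Sellie. On the learnability of discrete distributions. *STOC*, 1994.

[14] A. Liu and A. Moitra. Model stealing for any low-rank language model. *STOC*, 2025. arXiv:2411.07536.

[15] G. Melideo and S. Varricchio. Learning unary output two-tape automata from multiplicity and equivalence queries. *ALT*, 1998.

[16] E. Mossel and S. Roch. Learning nonsingular phylogenies and hidden Markov models. *STOC*, 2005.

[17] I. Oseledets and E. Tyrtyshnikov. TT-cross approximation for multidimensional arrays. *Linear Algebra and its Applications*, 2010.

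[18] T. Yokomori. Learning two-tape automata from queries and counterexamples. *COLT*, 1993.

## 6 Appendix

Conditional distributions on events of mass zero are taken to be uniform.

### 6.1 Proof of Proposition 1

We begin with two standard facts.

**Lemma 1.** *(a) Let $\mu$ be a distribution on pairs $(\xi,\omega)$, and let $\hat\mu\ge0$. Then*
$$\mathbb E_{\xi\sim\mu}\|\hat\mu(\cdot\mid\xi)-\mu(\cdot\mid\xi)\|\le2\|\hat\mu-\mu\|.$$
*(b) For distributions $\nu,\hat\nu$ on $\Sigma^\ell$, the distance $\|\hat\nu-\nu\|$ is at most the sum over positions of the expected distance between their next-letter laws, with the prefix drawn from $\nu$.*

*Proof.* For (a), apply $\|a\|\cdot\big\|a/\|a\|-b/\|b\|\big\|\le2\|a-b\|$ for each $\xi$. For (b), replace the next-letter laws one at a time, starting from the last. □

**Lemma 2.** *Proposition 1 holds for $(S_{1:n},T_{j+1:k})$ and for $S_{j+1:k}$.*

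*Proof.* On input $(s,y)$, draw prefixes $v^1,\dots,v^m\in\Sigma^j$ from $\tilde p(\cdot\mid s)$ and return $\tilde p(s)\frac1m\sum_l\tilde p(y\mid sv^l)$. By Lemma 1, replacing $\tilde p$ by $p$ in the sampling and in the formula changes the expected total error by $O(m\gamma)$. So assume $\tilde p=p$.

At the moment $T_j$ is written, let $h$ record the state and the number of letters on $S$, capped at $n$. It takes at most $r$ values. Given $S_{1:n}=s$ and $h$, the words $T_{1:j}$ and $T_{j+1:k}$ are independent. Hence, given $s$, the expected error in the conditional law of $y$ is at most
$$\sum_h\mathbb E\Big|\frac1m\sum_l\Pr[h\mid s,v^l]-\Pr[h\mid s]\Big|\le\sum_h\sqrt{\Pr[h\mid s]/m}\le\sqrt{r/m}.$$
Choose $m$ first and then $\gamma$. For $S_{j+1:k}$, average over $S_{1:j}$ in the same way, with $h$ the state when $S_j$ is written. □

To sum out the end of the input, we impose the output one letter at a time and alternate particle sweeps in the two directions. This borrows from annealed weight updates [11], iterated particle filters [8] and alternating cross approximation [17].

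**Definition 9.** *A* forward sweep *with guides $\psi_i:\Sigma^i\to\mathbb R_{\ge0}$ builds weight functions $W_i$ on $\Sigma^i$, starting from $W_0=1$. Given $W_{i-1}$, put $\bar W_i(ua)=W_{i-1}(u)$ for all letters $a$, and $Z_i=\langle\bar W_i,\psi_i\rangle$. Draw $m$ independent words from $\bar W_i\psi_i/Z_i$. Each draw $u$ contributes $Z_i/(m\psi_i(u))$ to $W_i(u)$. If $Z_i=0$, put $W_i=0$.*

*A* backward sweep *is the mirror image. It builds weights $W_i'$ on the suffixes in $\Sigma^{n-i}$.*

Rescaling a guide does not affect the sweep.

**Lemma 3.** *For any guides, $\mathbb EW_i(u)\le1$. Let $A\ge0$ be a function on $\Sigma^n$ with $\|A\|\le1$, and let $A_i$ be its marginal on prefixes of length $i$. For every $c>0$,*
$$\mathbb E\big|\langle W_i,A_i\rangle-\|A\|\big|\le\sum_{l=1}^i\Big(\sqrt{\|\psi_l\|/(cm)}+2\|(A_l-\psi_l/c)_+\|\Big).$$

*Proof.* Given $W_{l-1}$, the mean of $W_l(u)$ is $\bar W_l(u)$ if $\psi_l(u)>0$, and is zero otherwise. This proves the first claim.

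We have $\langle\bar W_l,A_l\rangle=\langle W_{l-1},A_{l-1}\rangle$, so it suffices to bound $\langle W_l-\bar W_l,A_l\rangle$. Write $A_l=A'+A''$ with $A'=\min(A_l,\psi_l/c)$. The term for $A'$ has conditional mean zero and conditional variance at most $Z_l\langle\bar W_l,A'\rangle/(cm)$. By Cauchy–Schwarz, its expected absolute value is at most $\sqrt{\|\psi_l\|/(cm)}$. The term for $A''$ contributes at most $2\|A''\|$. □

#### 6.1.1 Proof of the proposition

Fix $y\in\Sigma^b$, with $j+b\le n$. For $0\le k\le b$, put
$$E_k=\{T_{j+1:j+k}=y_{\le k}\},\qquad f_k(s)=\Pr[S_{1:n}=s,\ E_k].$$
We must estimate $\Pr[S_{1:i}=u,E_b]$. Let $0<\theta,\theta'\le1/2$ be chosen below. Let $\hat f_k$ be the estimates of Lemma 2 with total expected error at most $\theta\theta'$, where $\hat f_0$ is the marginal of $\tilde p$.

*The procedure.* Start with a forward sweep guided by the prefix probabilities of $\tilde p$. We assign it stage $0$. Then, for each stage $k=0,\dots,b$, perform a backward sweep and a forward sweep, with respective guides
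$$x\mapsto\sum_uW_i(u)\hat f_k(ux),\qquad u\mapsto\sum_xW_i'(x)\hat f_k(ux).$$
Each guide uses the weights of the preceding sweep. Return the second expression at stage $b$. All sums have at most $m$ nonzero terms.

*Discarding rare events.* Call $y$ *regular* if, for all relevant $k$,
$$\Pr[E_k]\ge\theta\Pr[E_{k-1}]\quad\text{and}\quad\|\hat f_k-f_k\|\le\theta'\Pr[E_k].$$
Irregular words have expected total probability at most $n\sigma\theta+(n+1)\theta$.

At the moment $S_i$ is written (initially, if $i=0$), let $h_i$ record the state and the number of letters on $T$, capped at $n$. A run visits the *nodes* $(i,h_i)$ for $0\le i\le n$. There are at most $(n+1)r$ nodes. Given $E_k$ and $h_i$, the words $S_{1:i}$ and $S_{i+1:n}$ are independent.

For the analysis, define sets of nodes $\mathcal N_0\supseteq\mathcal N_1\supseteq\cdots$, starting from the set $\mathcal N_{-1}$ of all nodes. To obtain $\mathcal N_k$ from $\mathcal N_{k-1}$, repeatedly delete a node if, given $E_k$, the probability of visiting it while visiting only undeleted nodes is below $\theta$.

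Let $O_k$ be the event that only nodes of $\mathcal N_k$ are visited, and let $A^k_{i,h}=O_k\cap E_k\cap\{h_i=h\}$. Then
$$\Pr[A^k_{i,h}\mid E_k]\ge\theta\ \text{ for }(i,h)\in\mathcal N_k,\qquad\Pr[O_{k-1}\setminus O_k\mid E_k]\le(n+1)r\theta .$$
Since $\mathcal N_k$ depends on $y$ only through $y_{\le k}$, summing over stages gives
$$\sum_y\Pr[E_b\setminus O_b]\le(n+1)^2r\theta.\tag{4}$$

*All sweeps succeed.* Fix the estimates $\hat f_k$ and a regular $y$. At level $i$, a forward sweep estimates the probability of an event $A$ by $\sum_uW_i(u)\Pr[S_{1:i}=u,A]$. A backward sweep does so symmetrically. Call a sweep *successful* if it estimates $A^{k'}_{i,h}$ at level $i$ by at least $(1-\theta)\Pr[A^{k'}_{i,h}]$, for all $(i,h)\in\mathcal N_{k'}$. Here $k'$ is the stage of the next sweep.

Consider a forward sweep of stage $k$ that follows a successful sweep. Let $\hat\psi_i$ be its guide, and let $\psi_i$ be the same expression with $f_k$ in place of $\hat f_k$. Conditional independence gives
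$$\psi_i(u)=\sum_h\beta_h\Pr[S_{1:i}=u\mid h_i=h,E_k],\qquad\beta_h=\sum_xW'_i(x)\Pr[S_{i+1:n}=x,\,h_i=h,\,E_k].\tag{5}$$
For $(i,h)\in\mathcal N_k$, success gives $\beta_h\ge(1-\theta)\Pr[A^k_{i,h}]\ge\frac\theta2\Pr[E_k]$. Therefore
$$\psi_i(u)\ge\tfrac\theta2\Pr[S_{1:i}=u,\ O_k,\ E_k].$$
Without conditioning on success, $\mathbb EW_i'\le1$ gives
$$\mathbb E\|\hat\psi_i-\psi_i\|\le\theta'\Pr[E_k],\qquad\mathbb E\|\hat\psi_i\|\le2\Pr[E_k].$$
These three bounds also hold for backward sweeps, by symmetry, and for the initial sweep, with $\psi_i(u)=\Pr[S_{1:i}=u]$.

Each event that the current sweep must estimate is contained in $O_k\cap E_k$ and has probability at least $\theta^2\Pr[E_k]$. Divide by $\Pr[E_k]$ and apply Lemma 3 with $c=\theta/2$. By Markov's inequality, the probability that the preceding sweep succeeds and the current one fails is at most
$$(n+1)r\cdot n\,\theta^{-3}\big(2/\sqrt{\theta m}+4\theta'/\theta\big).$$
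Take $m$ and $1/\theta'$ to be large enough polynomials in $nr/\theta$. Then all sweeps before the last succeed with probability at least $1-\theta$.

*The error.* Suppose that $y$ is regular and that these sweeps succeed. By (5) at stage $b$,
$$\sum_u\big(\Pr[S_{1:i}=u,E_b]-\psi_i(u)\big)_+\le\sum_h\big(\Pr[h_i=h,E_b]-\beta_h\big)_+\le\Pr[E_b\setminus O_b]+\theta\Pr[E_b].$$
In all other cases this deficit is at most $\Pr[E_b]$. Passing from $\psi_i$ to $\hat\psi_i$ costs at most $\theta$ in expectation, summed over $y$. By (4), the expected total deficit is $O(n^2r\sigma\theta)$.

The expected total mass of the estimates is at most $1+\theta$, because $\mathbb EW_i'\le1$. Since $|a-a'|=(a'-a)+2(a-a')_+$, the expected total error is also $O(n^2r\sigma\theta)$. Choose $\theta$ to make it at most $\eta$. □

### 6.2 Proof of Proposition 3

The first lemma is a familiar leverage-score argument (compare [5]).

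**Lemma 4.** *Let $X_0,\dots,X_m$ be i.i.d. vectors in a space of dimension at most $R$. With probability at least $1-2R/(m+1)$, one has $X_0=\sum_{k\ge1}c_kX_k$ with $\sum_kc_k^2\le1$.*

*Proof.* Let $\Pi$ be the orthogonal projector onto the row space of the matrix with columns $X_0,\dots,X_m$. Its trace is at most $R$, so $\mathbb E\Pi_{00}\le R/(m+1)$ by symmetry. Thus $\Pi_{00}\le1/2$ with the stated probability. We have $X_0=\sum_{k\ge0}\Pi_{k0}X_k$ and $\sum_{k\ge1}\Pi_{k0}^2=\Pi_{00}(1-\Pi_{00})$. Take $c_k=\Pi_{k0}/(1-\Pi_{00})$. □

In Definition 7, let $\tau(y)$ be the largest $b$ such that $\nu(y_{\le b})\le K\mu(y_{\le b})$. It exists because $b=0$ qualifies. Call an output $y$ *proper* if it was produced with $b=\tau(y)$. For a proper output, $y_{\le\tau(y)}$ is a prefix of a codeword. For every $y$,
$$b>\tau(y)\ \Longrightarrow\ \mu(y_{\le b})<\nu(y_{\le b})/K.\tag{6}$$

**Lemma 5.** *Fix $\nu$ and $m\le m_2$. Filter a random codebook, and list the first $m$ proper outputs, completing the list with fresh draws from $\nu$ if necessary. The list is i.i.d. with law $\nu$. Completion is needed with probability at most $\delta/(2nm_1)$.*

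*Proof.* Let $\nu(y)>0$ and $y^0=y_{\le\tau(y)}$. A random codeword yields the proper output $y$ with probability
$$\frac1{\ell+1}\cdot\mu(y^0)\cdot\frac{\nu(y^0)}{K\mu(y^0)}\cdot\frac{\nu(y)}{\nu(y^0)}=\frac{\nu(y)}{K(\ell+1)} .$$
The trials are independent, which proves the first claim. The number of proper outputs is binomial with mean $\lambda\ge4nm_1m_2/\delta\ge2m$. By Chebyshev's inequality, it is below $m$ with probability at most $4/\lambda\le\delta/(2nm_1)$. □

Fix an inner face $f=(i,j)$, and abbreviate $H_f,\hat H_f$ to $H,\hat H$. We cut each run at the first moment when both $S_i$ and $T_j$ have been written. If $S_i$ came first, some number $a$ of the letters of $S_{i+1:I}$ have then been written. If $T_j$ came first, some number $b$ of the letters of $T_{j+1:J}$ have. The Markov property gives
$$H(x,y)=\sum_aU_a(x,y)+\sum_bV_b(x,y),$$
$$U_a(x,y)=\sum_qF_q(x_{\le a})R_q(x_{>a},y),\qquad V_b(x,y)=\sum_qF'_q(y_{\le b})R_q(x,y_{>b}).$$
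Here $F_q(x_{\le a})$ is a nonnegative vector indexed by $\alpha\in\mathcal U_f$. Its entry is the probability that the tapes begin with $\alpha$, that $S_i$ comes first, and that at the cut the state is $q$ and the written part of $S_{i+1:I}$ is $x_{\le a}$. The vectors $F'_q$ are defined symmetrically.

Write $U=\sum_aU_a$, so that $g_f=U(z_{>f})$. Write $U_{>a}$ and $V_{\ge b}$ for partial sums. We will use the bounds
$$\|U_a(x,y)\|\le\mu_1(x_{\le a})\sum_qR_q(x_{>a},y),\qquad\mu_2(y)\le\mu_2(y_{\le b})\sum_qR_q(\varepsilon,y_{>b}),\tag{7}$$
where $\varepsilon$ is the empty word. The first holds because $\|F_q(x_{\le a})\|\le\mu_1(x_{\le a})$. The second follows from the Markov property when $T_{j+b}$ is written.

Let $\mathcal L_f$ be the span of the vectors $F_q(c_{\le a})$ and $F'_q(c'_{\le b})$, for all $q,a,b$, all $c$ in the codebook of $\mu_1$, and all $c'$ in the codebook of $\mu_2$. Its dimension is at most $2rC$.

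**Lemma 6.** *With probability at least $1-7\delta$, there is a linear combination $G_f$ of the columns $\hat H(z'_{>f})$, for probes $z'$ of $z$ generated at $f$, such that $G_f-g_f$ is at distance $\lesssim K^{-2}\pi_f(z)$ from $\mathcal L_f$.*

*Proof.* Write $z=(ux,vy)$ and $\pi(x',y')=P(ux',vy')/P(u,v)$. The symbol $\equiv$ denotes equality modulo $\mathcal L_f$.

Let $y^1,\dots,y^{m_1}$ be the list of Lemma 5 for the first filter. For each $l\le m_1$ and $1\le b\le J-j$, let $x^{lb1},\dots,x^{lbm_2}$ be the list for the second filter applied to $(y^l,b)$. Denote the target law of that filter by $\nu'_{lb}$ and its threshold by $\tau'_{lb}$. Except with probability $\delta$, no list needs completion.

Given $(u,v,x)$, the words $y,y^1,\dots,y^{m_1}$ are i.i.d. with law $\nu$. Hence each $(ux,vy^l)$ has law $P$. The two codebooks are independent. So for fixed $l,b$, given $(u,y^l_{>b})$, the words $x,x^{lb1},\dots,x^{lbm_2}$ are i.i.d. with law $\nu'_{lb}$.

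*First interpolation.* Condition on $(u,v,x)$. Apply Lemma 4 to the vectors $\big(R_q(x_{>a},y')/\nu(y')\big)_{a,q}$ for $y'=y,y^1,\dots,y^{m_1}$. They have at most $r$ coordinates. The factors $F_q(x_{\le a})$ do not involve $y'$, and $\pi(x,\cdot)$ is proportional to $\nu$. Thus, except with probability $\delta$, there are $|c_l|\le1$ with
$$\frac{U(x,y)}{\pi(x,y)}=\sum_lc_l\frac{U(x,y^l)}{\pi(x,y^l)}\equiv\sum_lc_l\frac{H(x,y^l)-V_{\ge b_l}(x,y^l)}{\pi(x,y^l)},\tag{8}$$
where $b_l=\tau(y^l)+1$. The congruence holds because $y^l_{\le b}$ is a prefix of a codeword for $b<b_l$. If $b_l>J-j$, the term $V_{\ge b_l}$ is absent.

*Second interpolation.* Fix $l,b$ and condition on $(u,y^l_{>b})$. Apply Lemma 4 to the vectors
$$\big(R_q(x',y^l_{>b'})/\nu'_{lb}(x')\big)_{b'\ge b,\,q},\qquad x'=x,x^{lb1},\dots,x^{lbm_2}.$$
They depend on $y^l$ only through $y^l_{>b}$. Except with probability $\delta$, the lemma applies for all $l,b$ at once. Put
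$$\rho_{lb}=\frac{\nu'_{lb}(x)\,\mu_2(y^l)}{\pi(x,y^l)},\qquad N_{lbk}=\nu'_{lb}(x^{lbk})\,\mu_2(y^l).$$
For $b=b_l$ we obtain coefficients $|c_{lk}|\le1$ such that
$$\frac{V_{\ge b}(x,y^l)}{\pi(x,y^l)}=\rho_{lb}\sum_kc_{lk}\frac{V_{\ge b}(x^{lbk},y^l)}{N_{lbk}}\equiv\rho_{lb}\sum_kc_{lk}\Big(\frac{H(x^{lbk},y^l)}{N_{lbk}}-B_{lbk}\Big),\tag{9}$$
where
$$B_{lbk}=U_{>\tau'_{lb}(x^{lbk})}(x^{lbk},y^l)\big/N_{lbk}.$$
Indeed, the omitted terms are $V_{b'}$ with $b'<b_l$ and $U_a$ with $a\le\tau'_{lb}(x^{lbk})$. All of them lie in $\mathcal L_f$.

*Two factors of $1/K$.* Fix $l,b,k$. In the following sums, $\nu$ depends on $(u,v,x)$, and $\nu'$ depends on $(u,y_{>b})$. By (6) and the second bound in (7),
$$\mathbb E\big[\rho_{lb}\mathbf 1_{b=b_l}\big]\le\sum_{u,v}P(u,v)\sum_{y_{>b},\,q}R_q(\varepsilon,y_{>b})\sum_x\nu'(x)\sum_{y_{\le b}}\frac{\nu(y_{\le b})}K\le\frac dK .$$
Write $\Pr[u\mid y]$ for the probability of $S_{1:i}=u$ given $T_{j+1:J}=y$. By (6) and the first bound in (7),
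$$\mathbb E\|B_{lbk}\|\le\sum_{a\ge1}\ \sum_{y,\,x'_{>a},\,q}R_q(x'_{>a},y)\sum_u\Pr[u\mid y]\sum_{x'_{\le a}}\frac{\nu'(x'_{\le a})}K\le\frac{nd}K .$$

*Estimation error.* The denominators again cancel the sampling probabilities, so (2) gives
$$\mathbb E\frac{\|(\hat H-H)(x,y^l)\|}{\pi(x,y^l)}\le K^{-2},\qquad\mathbb E\frac{\|(\hat H-H)(x^{lbk},y^l)\|}{N_{lbk}}\le K^{-2}.$$

There are $\lesssim1$ triples $(l,b,k)$. Apply Markov's inequality to each of the four families above. Except with probability $4\delta$, all $\rho_{lb_l}$ and all $\|B_{lbk}\|$ are $\lesssim1/K$, and all the estimation errors are $\lesssim K^{-2}$.

Substitute (9) into (8), drop the terms $B_{lbk}$, and replace $H$ by $\hat H$. Define $G_f$ as $\pi(x,y)=\pi_f(z)$ times the result. Each dropped term has norm at most $\rho_{lb_l}\|B_{lb_lk}\|\lesssim K^{-2}$, and each replacement costs $\lesssim K^{-2}$. □

#### 6.2.1 Proof of the proposition

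For each edge $w'\to w$, the inequality
$$P(z_{\le w})\ge(\delta/\sigma)\,P(z_{\le w'})\tag{10}$$
fails with probability at most $\delta$. For each $w$, the ratio $\|\hat H_w(z_{>w})-H_w(z_{>w})\|/\pi_w(z)$ has expectation at most $K^{-2}$. So with probability $1-O(n^2\delta)$, inequality (10) holds on all edges, all these ratios are $\lesssim K^{-2}$, and Lemma 6 applies at all inner faces.

Take the potential given by Lemma 6, with boundary $\hat P$. A probe $z'$ generated at $f$ agrees with $z$ up to $f$, so $\hat H_f(z'_{>f})|_w=\hat H_w(z'_{>w})$ for $w\le f$. Also $\hat P|_w=\hat H_w(z_{>w})$. This proves (i).

An edge $e$ entering $w$ involves at most two inner faces $f$, each equal to $w$ or one step beyond it. Let $\mathcal L_e$ be the sum of the space in Proposition 2(a) and the restrictions to $w$ of these spaces $\mathcal L_f$, for every possible appended letter. Its dimension is at most $d+4\sigma rC$, and it does not depend on $z$. By (10), $\pi_f(z)\lesssim\pi_w(z)$. Comparing $\Phi_e$ with the true flow, face by face, proves (ii). □

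### 6.3 Proof of Proposition 4

**Lemma 7.** *With probability $1-O(n^2\delta)$ over $z$ and the first training step, there is a potential for $z$ with boundary $\hat P$ such that, for every edge $e$ entering a vertex $w$,*
$$\Phi_e=\Psi_e+\Delta_e,\qquad\Psi_e\in\mathrm{span}\{\hat H_w(\omega):\omega\in D_w\},\qquad\|\Delta_e\|\lesssim K^{-3/2}\pi_w(z).$$

*Proof.* For the analysis only, generate probes of $z$ with the training codebooks. Given the codebooks, $z$ and the $m_3$ training pairs, each with its probes, are i.i.d. Call such a pair *good* if the conclusion of Proposition 3 holds for it.

For a good pair $\bar z$, choose by a fixed rule a potential and vectors $X_e\in\mathcal L_e$ within distance $\lesssim K^{-2}$ of $\Phi_e/\pi_w(\bar z)$. For any other pair, put $X_e=0$.

By Proposition 3 and Lemma 4, with probability $1-O(n^2\delta)$ the pair $z$ is good, and each of its vectors $X_e$ is a combination of those of the training pairs with $\sum c_k^2\le1$. Then $\sum|c_k|\le\sqrt{m_3}\lesssim\sqrt K$.

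By Proposition 3(i), each training vector $X_e$ is within distance $\lesssim K^{-2}$ of the required span. Hence $\Phi_e/\pi_w(z)$ is within distance $\lesssim(1+\sqrt K)K^{-2}$ of it. □

#### 6.3.1 Proof of the proposition

Each training pair has $\lesssim1$ probes in expectation, and $m_3\lesssim K$. Thus $M\lesssim K$, except with probability $\delta$.

By (2), the ratio $\hat P/P$ at a random prefix lies outside $1\pm\delta/2$ with probability at most $2K^{-2}/\delta$. A union bound over all prefixes of $z,z^1,\dots,z^M$ has total $\lesssim1/K$, which is at most $\delta$ for large $c_0$. We may therefore assume that all these ratios lie in $1\pm\delta/2$, and that (10) holds.

*Feasibility.* Fix $D$ and a vertex $w\ne(0,0)$. Associate with $\alpha\in\mathcal U_w$ the vector of all ratios $\hat P(\alpha a\omega)/\hat P(\alpha)$, with $a,\omega$ as in the third training step. It has at most $(2\sigma+1)|D|$ coordinates.

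By Lemma 4, except with probability $\delta$, the vector of $z_{\le w}$ is a combination of those of the prefixes $z^c_{\le w}$, with coefficients in $[-1,1]$. Let $\lambda_{w,c}$ be these coefficients multiplied by $\hat P(z_{\le w})$. Then $|\lambda_{w,c}|\le2\Lambda_w$. When this is done at every vertex, both sides of each equation in (3) equal $\hat P(z_{\le w}\,\omega)$.

*Value.* Fix the potential of Lemma 7 before drawing $z^1,\dots,z^M$. Take any solution of (3). Its equations cancel the terms $\Psi_e$ in (1), so
$$\langle\zeta_{(I,J)},\hat P\rangle-\hat P(z)=\sum_{e:\,w'\to w}\Big(\langle\zeta_w,\Delta_e\rangle-\langle\zeta_{w'},\Delta_e|_{w'}\rangle\Big).\tag{11}$$
For $w\neq(0,0)$ and any fixed function $\Delta$ on $\mathcal U_w$,
$$|\langle\zeta_w,\Delta\rangle|\le4\Lambda_w\sum_{c=1}^M\frac{|\Delta(z^c_{\le w})|}{P(z^c_{\le w})}.$$
The sum on the right has expectation at most $M\|\Delta\|$, and it involves neither $\lambda$ nor $\Lambda$. Apply Markov's inequality to it for each $\Delta_e$ and each $\Delta_e|_{w'}$. At $w'=(0,0)$, use instead $|\langle\zeta_{w'},\Delta_e|_{w'}\rangle|\le\|\Delta_e\|$ and set $\Lambda_{w'}=1$.

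By (10), both $\Lambda_w$ and $\Lambda_{w'}$ are $\lesssim P(z_{\le w})$. Hence, with probability $1-O(n^2\delta)$, simultaneously for all admissible $\Lambda$ and all solutions, the absolute value of (11) is
$$\lesssim\ \max_w\,P(z_{\le w})\cdot M\cdot K^{-3/2}\pi_w(z)\ \lesssim\ K^{-1/2}P(z).$$
For large $c_0$ this is at most $\delta P(z)/2$. Since $|\hat P(z)-P(z)|\le\delta P(z)/2$, the proposition follows. □

### 6.4 Proof of Proposition 5

**Lemma 8.** *Given a surrogate of sufficient inverse-polynomial accuracy, the first two training steps can be simulated within total variation $\delta$ in time $\mathrm{poly}(dn\sigma/\delta)$.*

*Proof.* Pairs from $P$ are replaced by truncated draws from $\tilde p$. The next-letter laws of $\mu_1,\mu_2,\nu,\nu'$ are conditionals of distributions covered by Proposition 1. Estimate these distributions with error $\eta'$, normalize over the next letter, and multiply the resulting conditionals. This gives distributions $\hat\mu,\hat\nu$ that can be sampled and whose prefix probabilities can be computed. By Lemma 1 their expected errors are at most $2n\eta'$, when the conditioning data have their law under the source.

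Couple the exact and simulated procedures until they first disagree. It suffices to sum the probabilities of disagreement along the exact run. Drawing a codeword costs at most $\|\hat\mu-\mu\|$.

In the exact run, each codeword is independent of the conditioning data of any filter applied to it. For a first filter, those data have their law under the source. For a second filter attached to a given first-level trial, their sub-probability law is dominated by the law under the source, because the trial yields $y'$ with probability at most $\nu(y')$.

Given the prefix length $b$, the acceptance coins of a trial disagree with probability at most
$$\sum_{c\in\Sigma^b}\mu(c)\Big|\min\Big\{1,\frac{\nu(c)}{K\mu(c)}\Big\}-\min\Big\{1,\frac{\hat\nu(c)}{K\hat\mu(c)}\Big\}\Big|\le2\|\hat\mu-\mu\|+\|\hat\nu-\nu\|.$$
A prefix $c$ is accepted with probability at most $\nu(c)$. So by Lemma 1 the completions disagree with probability at most $2\|\hat\nu-\nu\|$. The number of draws and trials is bounded by a polynomial that does not depend on $\eta'$. An inverse-polynomial $\eta'$ therefore suffices. □

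#### 6.4.1 Proof of the proposition

Use Proposition 1, with independent randomness, to define $\hat P$ on every $\mathcal U_w$. Cap its values at $1$, and round them up to positive multiples of $\frac12K^{-2}\sigma^{-2n}$. With sufficient accuracy, (2) holds except with probability $\delta$. Train on every rectangle $(I,J)\le(n,n)$, using Lemma 8.

Define Eval by dynamic programming over the prefixes of its argument. It is $1$ on the empty pair. For the rectangle $(I,J)$ and each vertex $w\ne(0,0)$ in it, choose a predecessor $w'$ of $w$ by a fixed rule. Set
$$\Lambda_w=\min\{1,\ 2\,\mathrm{Eval}(z_{\le w'})\},$$
rounded up to a multiple of $\delta\sigma^{-2n}$. Solve (3) by a fixed deterministic polynomial-time method. Return the positive part of the value found, or $0$ if the program is infeasible.

With probability $1-O(n^4\delta)$, Proposition 4 applies in every rectangle, inequality (10) holds on every edge, and $P(z)\ge\delta\sigma^{-2n}$. On this event, suppose that all earlier outputs have relative error at most $\delta$. Then
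$$P(z_{\le w})\le\Lambda_w\le4P(z_{\le w'})\le(4\sigma/\delta)P(z_{\le w}).$$
So the new output also has relative error at most $\delta$. Errors do not accumulate, because earlier outputs serve only as rough bounds. Take $\delta$ to be a small rational multiple of $\eta/n^4$.

The linear programs have rational data of polynomial size. The estimation and sampling procedures use only sums, products, quotients and minima of nonnegative numbers. Floating-point arithmetic with polynomially many bits performs these with exponentially small relative error. Thus the bit complexity is polynomial as well. □

### 6.5 Proof of Theorem 1

Replace an FST by its source. Whenever the next-letter law at a prefix is first needed, estimate it by the frequencies in $m$ conditional queries and store the result. The products of these frequencies define a distribution $\tilde p$. By Lemma 1(b), its expected distance from the distribution answering the queries is at most $2n\sqrt{\sigma/m}$. So for any required inverse-polynomial $\gamma$, polynomial $m$ gives a $\gamma$-surrogate with probability at least $1-\epsilon/2$. This remains true if the answering distribution is within $\gamma/2$ of $p$, which accounts for the last sentence of the theorem. Fix such a surrogate.

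Put $\theta=\epsilon^2/(24n)$ and $\eta=\theta^2/\sigma$. For $1\le k\le2n$, let $p^{(k)}$ be obtained from $p$ by replacing the $k$-th letter, with probability $\theta$, by a uniform letter. Adding a position counter shows that $p^{(k)}$ comes from a source with at most $d(n+1)$ states. The same replacement applied to $\tilde p$ gives a $\gamma$-surrogate for $p^{(k)}$, whose prefix probabilities are weighted sums of at most $\sigma$ values of $\tilde p$.

Let $\mathrm{Eval}_k$ be given by Proposition 5 for $p^{(k)}$. Read a word of length $k$ as a pair at the vertex $(k,0)$ if $k\le n$, and at $(n,k-n)$ otherwise. For $|\alpha|=k-1$, define
$$p_{\rm out}(a\mid\alpha)=\frac{\mathrm{Eval}_k(\alpha a)}{\sum_{a'\in\Sigma}\mathrm{Eval}_k(\alpha a')},$$
using the uniform law if the denominator is zero.

We have $p^{(k)}(\alpha a)\ge\theta p(\alpha)/\sigma$ for every letter $a$. Hence, over training and $\alpha\sim p$, the probability that some $\mathrm{Eval}_k(\alpha a)$ has relative error above $\eta$ is at most $\sigma\eta/\theta=\theta$. Otherwise $p_{\rm out}(\cdot\mid\alpha)$ is within $2\eta$ of $p^{(k)}(\cdot\mid\alpha)$, which is within $2\theta$ of $p(\cdot\mid\alpha)$. By Lemma 1(b),
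$$\mathbb E\|p_{\rm out}-p\|\le2n(2\eta+2\theta+2\theta)\le\epsilon^2/2 .$$
By Markov's inequality, the distance exceeds $\epsilon$ with probability at most $\epsilon/2$. Adding the failure probability of the surrogate completes the proof. □
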